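# Model order reduction for stochastic systems based on an effective noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization based model order reduction for linear systems with multiplicative Lévy noise minimizes an $\mathcal L^2$-norm. This norm bounds the mean output error and depends on the noise only through its covariance. We determine how much can be lost in this way, on a fixed time interval and for systems with bounded coefficients and arbitrary order. The answer depends on an index $\beta\in[1,2]$ of the noise, which is $2$ for Wiener and $1$ for Poisson noise. If the smallest time-limited $\mathcal L^2$-error at order $r$ is $\varepsilon$, then the smallest output error among all models of order $r$, stable or not, is at least $\varepsilon^{4/\beta-1+o(1)}$. This exponent is sharp for every nondegenerate square integrable Lévy process with mean zero. For $\beta<2$, $\mathcal L^2$-optimal models can miss the best output error by this power. We then replace the covariance by an effective covariance that requires only first moments of the noise. It yields a computable output bound and, in the same setting, an explicit reduced model with output error $\gamma_r^{1-o(1)}$, where $\gamma_r$ is the best output error at the same order.

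## 1 Introduction

The object of this paper is the controlled equation
$$dx(t)=[Ax(t)+Bu(t)]dt+\sum_{i=1}^qN_ix(t-)\,dM_i(t),\quad x(0)=0,\qquad y(t)=Cx(t),\tag{1}$$
where $A,N_i\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. The noise $M$ is an $\mathbb R^q$-valued Lévy process with mean zero relative to a filtration satisfying the usual conditions. We fix $T>0$. Controls are progressively measurable with $\|u\|_{L^2_T}^2:=\mathbb E\int_0^T\|u(s)\|^2ds<\infty$.

Let $\Phi$ be the fundamental solution of (1). We write $H$ both for the system and for its impulse response $C\Phi(\cdot)B$. A reduced order model (ROM) $\hat H$ is any system of the same form and of order at most $r$, driven by the same $u$ and $M$. The difference $H-\hat H$ is again of the form (1), with block diagonal state matrices. Its worst case mean output error is $\gamma(H-\hat H)$, where
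$$\gamma(H):=\sup_{\|u\|_{L^2_T}\le1}\ \sup_{t\in[0,T]}\mathbb E\|y(t)\|.$$

Suppose that $\mathbb E[M(t)M(t)^T]=Kt$ exists. Redmann and Freitag [12, Proposition 2.3 and its proof], extending [5], showed that
$$\gamma(H-\hat H)\le\|H-\hat H\|_T\le\|H-\hat H\|_{\mathcal L^2},\qquad\|H\|_T^2:=\int_0^T\mathbb E\|H(t)\|_F^2\,dt.\tag{2}$$
Here $\|\cdot\|_{\mathcal L^2}$ is the same norm with $T=\infty$. They derived optimality conditions for $\|\cdot\|_{\mathcal L^2}$ and adapted the bilinear iterative rational Krylov algorithm (IRKA) [3] to them. Second moments also underlie balanced truncation and its error analysis [2, 4, 5], as well as the time-limited methods in [13]. These works require square integrable noise, and we are not aware of a converse to (2).

The norms in (2) depend on $M$ only through $K$, whereas $\gamma$ depends on the whole law of $M$. We therefore ask: *is the covariance the right matrix to put into the Gramians?* To make this precise, we compare
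$$\gamma_r:=\inf_{\hat H}\gamma(H-\hat H)\qquad\text{and}\qquad\mathcal E_r:=\inf_{\hat H}\|H-\hat H\|_T.$$
Both infima run over all ROMs of order at most $r$, with no stability or size condition. We call $H$ *$\Lambda$-bounded* if $A,N_i,B,C$ have spectral norm at most $\Lambda$. For nondegenerate noise we obtain the following results, in which the $o(1)$-terms are uniform in $n$, $r$ and $p$.

* Section 2 proves a family of output bounds in which $K$ is replaced by a reweighted covariance. They hold for all systems and need only first moments of $M$. We single out an effective covariance $K_h$ for each time scale $h$. Its decay as $h\downarrow0$ defines an index $\beta\in[1,2]$.
* Section 3 shows that, for $\Lambda$-bounded $H$ and a suitable $h$, an explicit projection based on $K_h$ has output error $\gamma_r^{1-o(1)}$ as $\gamma_r\to0$.
* Section 4 proves $\gamma_r\ge\mathcal E_r^{4/\beta-1+o(1)}$ for $\Lambda$-bounded $H$ and square integrable $M$. The exponent is sharp for every such $M$. Consequently, minimizing $\|\cdot\|_T$ guarantees an output error $\gamma_r^{1-o(1)}$ on bounded classes of systems if and only if $\beta=2$. For compensated Poisson noise it guarantees only about $\gamma_r^{1/3}$.

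Several ingredients come from other areas. The equation for $K_h$ is an analogue, for Lévy measures, of Lewis' change of density [9] and of Maronna's scatter estimators [11]. The contraction argument that solves it follows Cohen and Peng [7]. For scalar pure jump noise, $\sqrt{hK_h}$ is the scale that Marcus and Rosiński [10] showed to be comparable to $\mathbb E|M(h)|$. Hankel matrices indexed by words go back to Fliess [8], and the truncation in Section 3.1 is that of Balle, Panangaden and Precup [1] for weighted automata. The main new step is Proposition 3.4, which bounds the singular value tail of such a matrix by the mean output error of an arbitrary ROM.

## 2 Output bounds beyond the covariance

### 2.1 Setting and norms

The following assumption holds throughout.

**Assumption 1.** The process $M$ is integrable with mean zero, and $\xi^TM\not\equiv0$ for every $\xi\ne0$.

The second part only excludes redundant noise components. Let $\Sigma$ be the covariance of the Gaussian part of $M$ and $\nu$ its Lévy measure. Then $\int\min\{\|z\|^2,\|z\|\}\nu(dz)<\infty$. We write $N(z):=\sum_iz_iN_i$.

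For $S>0$, let $\Phi^S$ and $H^S$ be the fundamental solution and the impulse response obtained when $M$ is replaced by a Wiener process with covariance $S$. By [12, Lemma 2.1], $H$ and $H^K$ have the same second moments if $K$ exists. For $h>0$, we set
$$\|H\|_{h,S}^2:=\int_0^\infty e^{-2t/h}\,\mathbb E\|H^S(t)\|_F^2\,dt.$$
This is the squared $\mathcal L^2$-norm of the *shifted system*, which has drift matrix $A-h^{-1}I$ and noise covariance $S$. If that system is mean square asymptotically stable, the norm can be computed from Gramians by [12, Theorem 2.2].

### 2.2 A family of output bounds

The next inequality allows us to trade the variance of a jump against exponential growth.

**Lemma 2.1.** *For vectors $a\ne0$, $d$ and a number $\omega\ge1$,*
$$\|a+d\|-\|a\|-\frac{a^Td}{\|a\|}\le\frac{\|d\|^2}{2\omega\|a\|}+2(\omega-1)\|a\|.$$

*Proof.* We may assume $\|a\|=1$. With $s=\|d\|$, the left side equals $\frac12\big(s^2-(\|a+d\|-1)^2\big)$. If $s\le2$, this is at most $s^2/2\le s^2/(2\omega)+2(\omega-1)$. If $s\ge2$, then $\|a+d\|-1\ge s-2$, so it is at most $2s-2\le s^2/(2\omega)+2\omega-2$. ∎

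**Theorem 2.2.** *Let $\omega:\mathbb R^q\to[1,\infty)$ be measurable and such that*
$$S:=\Sigma+\int\frac{zz^T}{\omega(z)}\,\nu(dz),\qquad\mu:=2\int(\omega(z)-1)\,\nu(dz)$$
*are finite. Then every system (1) satisfies*
$$\gamma(H)^2\le\int_0^Te^{2\mu s}\,\mathbb E\|H^S(s)\|_F^2\,ds.$$

*Proof.* Taking adjoints in [12, Lemma 2.1], we see that $Y(s):=\mathbb E[\Phi^S(s)^TC^TC\Phi^S(s)]$ solves
$$\dot Y=A^TY+YA+\sum_{i,j}S_{ij}N_i^TYN_j,\qquad Y(0)=C^TC.$$
Fix $t\le T$ and $\epsilon>0$. We apply Itô's formula to $\varphi(s,x):=(\epsilon^2+x^TY(t-s)x)^{1/2}$ along the state and abbreviate $Y=Y(t-s)$.

The Hessian of $\varphi$ in $x$ is at most $Y/\varphi$. To the jump term we apply Lemma 2.1 with $a=(\epsilon,Y^{1/2}x)$, $d=(0,Y^{1/2}N(z)x)$ and $\omega=\omega(z)$. Hence the drift of $\varphi(s,x(s))$ is at most
$$\frac{x^T\big(-\dot Y+A^TY+YA+\sum_{i,j}S_{ij}N_i^TYN_j\big)x}{2\varphi}+\frac{x^TYBu}{\varphi}+\mu\varphi\le\|Y^{1/2}B\|_F\|u\|+\mu\varphi.$$
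We multiply by $e^{-\mu s}$, localize, take expectations and use Fatou's lemma. Letting $\epsilon\downarrow0$ gives
$$\mathbb E\|y(t)\|\le\int_0^te^{\mu(t-s)}\|Y(t-s)^{1/2}B\|_F\,\mathbb E\|u(s)\|\,ds.$$
Since $\|Y(s)^{1/2}B\|_F^2=\mathbb E\|H^S(s)\|_F^2$, the Cauchy–Schwarz inequality yields the claim. ∎

For square integrable noise, $\omega\equiv1$ recovers (2). If the system with drift $A+\mu I$ and covariance $S$ is mean square asymptotically stable, the bound is uniform in $T$, even if $M$ has infinite variance.

### 2.3 The effective covariance

We choose $\omega$ so that a jump is damped when it exceeds the typical size of an increment over time $h$.

**Lemma 2.3.** *For every $h>0$, the map*
$$F_h(S):=\Sigma+\int\frac{zz^T}{\max\{1,\|(hS)^{-1/2}z\|\}}\,\nu(dz)$$
*has a unique positive definite fixed point $K_h$. Its iterates converge to $K_h$ from every $S>0$. Moreover, $hK_1\le K_h\le K_1$ for $h\le1$, and $K_h\le K$ if $K$ exists.*

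*Proof.* See Appendix A. ∎

We call $K_h$ the *effective covariance*. The Gaussian covariance $\Sigma_X$ and the Lévy measure $\nu_X$ of $X(t):=(hK_h)^{-1/2}M(ht)$ satisfy
$$\Sigma_X+\int\frac{zz^T}{\max\{1,\|z\|\}}\,\nu_X(dz)=I.\tag{3}$$
Taking the trace gives $\int(\|z\|-1)_+\nu_X(dz)\le q$. Thus the weight $\omega(z)=\max\{1,\|(hK_h)^{-1/2}z\|\}$ has $S=K_h$ and $\mu\le2q/h$. By Theorem 2.2,
$$\gamma(H)\le e^{2qT/h}\Big(\int_0^T\mathbb E\|H^{K_h}(s)\|_F^2\,ds\Big)^{1/2}\le e^{(2q+1)T/h}\|H\|_{h,K_h}=:\mathcal B_h(H).\tag{4}$$

The *index* $\beta$ of $M$ is defined by
$$\frac2\beta-1:=\limsup_{h\downarrow0}\frac{\log\lambda_{\min}(K_h)}{\log h}.\tag{5}$$
Lemma 2.3 shows that $\beta\in[1,2]$.

**Remark 1.** If $\Sigma>0$, then $\beta=2$. For $q=1$, equation (3) gives
$$\beta=\liminf_{v\to\infty}\frac{\log\big(\Sigma v^2+\int\min\{v^2z^2,|vz|\}\,\nu(dz)\big)}{\log v}.$$
Hence $\beta=1$ for noise of finite variation. If $\Sigma=0$ and $\nu$ has a density comparable to $|z|^{-1-\alpha}$ near zero with $0<\alpha<2$, then $\beta=\max\{1,\alpha\}$. In this case $\alpha$ is the Blumenthal–Getoor index [6]. For a compensated Poisson process with rate $\kappa$, we have $K=\kappa$ but $K_h=\kappa\min\{1,\kappa h\}$.

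## 3 Near-optimal reduced order models

### 3.1 Coefficients and a truncated model

Fix $h>0$ and $S>0$, and define
$$A_0:=hA,\qquad A_j:=N\big((hS)^{1/2}e_j\big)\quad(j=1,\dots,q),\qquad\rho:=\max_{0\le j\le q}\|A_j\|.$$
For a word $w=w_1\dots w_k$ over $\{0,\dots,q\}$, let $|w|=k$, $A_w=A_{w_1}\cdots A_{w_k}$ and $c_w:=CA_wB$. The empty word is included, with $A_\emptyset=I$. We also set
$$b:=2(q+1),\qquad\rho_0:=\frac1{10(q+1)^2},\qquad\Theta:=\sqrt h\,\|C\|\,\|B\|_F.$$

**Lemma 3.1.** *If $\|c_w\|_F\le\delta(|w|+1)b^{-|w|}$ for all $w$, then $\|H\|_{h,S}\le4\sqrt h\,\delta$.*

*Proof.* Picard iteration gives $H^S(ht)=\sum_wc_wJ_w(t)$ in mean square for each $t$. Here $J_\emptyset=1$, $J_{0w}=\int_0^\cdot J_w\,ds$ and $J_{jw}=\int_0^\cdot J_w\,dW_j$ for $j\ge1$, with a standard Wiener process $W$. By Young's inequality and the Itô isometry, neither integration increases $\int_0^\infty e^{-2t}\mathbb E[J(t)^2]dt$. Therefore
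$$\|H\|_{h,S}\le\sqrt h\sum_w\|c_w\|_F\le\sqrt h\,\delta\sum_{k\ge0}(k+1)2^{-k}=4\sqrt h\,\delta.\qquad∎$$

Now suppose that $\rho\le\rho_0$, so that $(q+1)b\rho\le1/5$. Then the equations
$$P=BB^T+b^2\sum_{j=0}^qA_jPA_j^T,\qquad Q=C^TC+b^2\sum_{j=0}^qA_j^TQA_j$$
have unique solutions $P,Q\ge0$, given by their Neumann series. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of $PQ$ and $\tau_r^2:=\sum_{i>r}\sigma_i^2$. The nonzero $\sigma_i$ are the nonzero singular values of the block Hankel matrix
$$\mathcal H:=\big(b^{|v|+|w|}c_{vw}\big)_{v,w}.$$

Let the columns of $V$ be eigenvectors of $PQ$ for the nonzero values among $\sigma_1^2,\dots,\sigma_r^2$, normalized by $V^TQV=I$. The *truncated model* $\tilde H$ is
$$\tilde A=V^TQAV,\quad\tilde N_i=V^TQN_iV,\quad\tilde B=V^TQB,\quad\tilde C=CV.\tag{6}$$
The next estimate is a variant of the truncation bound in [1, Section 7]. We include its short proof.

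**Lemma 3.2.** *If $\rho\le\rho_0$, then $\|H-\tilde H\|_{h,S}\le4\sqrt h\,\tau_r$. The shifted systems of $H$ and $\tilde H$ are mean square asymptotically stable.*

*Proof.* We work in the space of square summable $\mathbb R^p$-valued functions of words. Define $(\mathcal Ox)(v):=b^{|v|}CA_vx$ and the contractions $(\mathcal S_j\phi)(v):=\phi(vj)$. Then $\mathcal O^*\mathcal O=Q$ and $\mathcal S_j\mathcal O=b\,\mathcal OA_j$.

The block columns of $\mathcal H$ are $\phi_w=b^{|w|}\mathcal OA_wB$, so $\mathcal H\mathcal H^*=\mathcal OP\mathcal O^*$. Hence the columns of $\mathcal OV$ are orthonormal leading left singular vectors of $\mathcal H$. The orthogonal projection $\Pi$ onto their span satisfies $\|(I-\Pi)\phi_w\|_F\le\tau_r$ for all $w$.

Set $\tilde\phi_w:=b^{|w|}\mathcal OV\tilde A_w\tilde B$. Then $\tilde\phi_\emptyset=\Pi\phi_\emptyset$ and $\tilde\phi_{jw}=\Pi\mathcal S_j\tilde\phi_w$, while $\phi_{jw}=\mathcal S_j\phi_w$. Thus
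$$\phi_{jw}-\tilde\phi_{jw}=(I-\Pi)\phi_{jw}+\Pi\mathcal S_j(\phi_w-\tilde\phi_w).$$
By induction, $\|\phi_w-\tilde\phi_w\|_F\le(|w|+1)\tau_r$. Evaluation at the empty word gives $\|c_w-\tilde c_w\|_F\le\tau_r(|w|+1)b^{-|w|}$, and Lemma 3.1 applies to $H-\tilde H$.

Finally, $\tilde A_j=b^{-1}(\mathcal OV)^*\mathcal S_j\mathcal OV$ has norm at most $1/b$. Therefore $\tilde A_0+\tilde A_0^T-2I+\sum_{j\ge1}\tilde A_j^T\tilde A_j<0$, which is a strict Lyapunov inequality for the shifted system. The same argument applies to $H$, since $\rho\le1/b$. ∎

### 3.2 Recovering the coefficients from first moments

A bound on $\mathbb E\|y(t)\|$ allows us to test the output only against bounded random variables. The effective covariance provides such variables with constants that do not depend on the law of $M$.

**Lemma 3.3.** *Let $h>0$. There are vectors $\zeta_0=0,\zeta_1,\dots,\zeta_q\in\mathbb C^q$, depending only on $M$ and $h$, with*
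$$\|\zeta_j-\mathrm i\,q^{-1/2}e_j\|\le\frac1{2q}\qquad(j\ge1)$$
*and the following property. For an arbitrary system (1), put*
$$G_j:=hA+N\big((hK_h)^{1/2}\zeta_j\big),\qquad D_j:=e^{G_j}-I,\qquad B_0:=\int_0^1e^{shA}ds\,B.$$
*Then $\|CD_vB_0\|_F\le3^{|v|}\sqrt{m/h}\;\gamma(H)$ for all words $v$ with $(|v|+1)h\le T$.*

*Proof.* See Appendix B. ∎

We next express the matrices $A_j$ through logarithms of the $I+D_j$. The logarithmic series need not converge for an arbitrary ROM, so only their polynomial truncations will be evaluated there.

**Proposition 3.4.** *Let $1\le k\le\ell$ be integers, $h=T/(2\ell+1)$, $\lambda\ge1$ and $K_h\le S\le\lambda^2K_h$. Suppose that $\rho\le\rho_0$. Then, with a constant $c$ depending only on $m$ and $q$,*
$$\|H\|_{h,S}\le c^\ell\big[\lambda^{k}(\gamma(H)+\Theta\rho^\ell)+\Theta\rho^k\big],\tag{7}$$
$$\sqrt h\,\tau_r\le c^\ell\big[\lambda^{2k}(\gamma_r+\Theta\rho^\ell)+\Theta\rho^k\big].\tag{8}$$

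*Proof.* The value of $c$ may increase from line to line.

*Step 1: inversion.* The matrix $R=[\zeta_1,\dots,\zeta_q]$ satisfies $\|R-\mathrm iq^{-1/2}I\|\le q^{-1/2}/2$. Hence $\|R^{-1}\|\le2\sqrt q$. Let $(\alpha_{ij})_j:=R^{-1}K_h^{-1/2}S^{1/2}e_i$. Then
$$A_0=G_0,\qquad A_i=\sum_{j=1}^q\alpha_{ij}(G_j-G_0),\qquad\sum_j|\alpha_{ij}|\le2q\lambda\qquad(i\ge1).$$
From $K_h\le S$ and $\|\zeta_j\|\le\frac32q^{-1/2}$ we obtain $\|G_j\|\le\frac52\rho$. Consequently $\|D_j\|\le5\rho\le1/(8q)$.

Consider the following power series in noncommuting variables $d_0,\dots,d_q$:
$$f_0:=\log(1+d_0),\qquad f_i:=\sum_{j=1}^q\alpha_{ij}\big(\log(1+d_j)-f_0\big),\qquad g:=\frac{\log(1+d_0)}{d_0}.$$
Put $f_w:=f_{w_1}\cdots f_{w_{|w|}}$ and $g_w:=f_wg$. We use the submultiplicative norm $|\sum_va_vd_v|:=\sum_v|a_v|(8q)^{-|v|}$. Since $-\log(1-s)\le2s$ for $0\le s\le1/2$, we have $|f_i|\le\lambda$ for $0\le i\le q$ and $|g|\le2$.

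All these series therefore converge at $D=(D_0,\dots,D_q)$. As $\|G_j\|<\log2$, we have $\log(I+D_j)=G_j$ and $g(D)B_0=B$. It follows that
$$f_w(D)=A_w,\qquad g_w(D)B_0=A_wB.$$

Let $f_w^\ell$ and $g_w^\ell$ consist of the terms of degree at most $\ell$. For $|w|\le k$, the absolute values of the coefficients of each of these polynomials sum to at most $2\lambda^k(8q)^\ell$. Moreover, $\|f_w^\ell(D)\|\le\lambda^k$. Using $\|B_0\|_F\le2\|B\|_F$, we also get
$$\|f_w^\ell(D)-A_w\|\le\lambda^k(40q\rho)^\ell,\qquad\|g_w^\ell(D)B_0-A_wB\|_F\le4\lambda^k(40q\rho)^\ell\|B\|_F.\tag{9}$$

*Step 2: proof of (7).* For $|w|\le k$, Lemma 3.3 applies to every monomial of $g_w^\ell$. Together with (9), this gives
$$\sqrt h\,b^{|w|}\|c_w\|_F\le c^\ell\lambda^k(\gamma(H)+\Theta\rho^\ell).$$
For $|w|>k$, the left side is at most $\Theta(b\rho)^k$. Lemma 3.1 yields (7).

*Step 3: proof of (8).* Let $\hat H$ be any ROM of order at most $r$. Define
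$$F_{v,w}:=\big[\hat Cf_v^\ell(\hat D)\big]\big[g_w^\ell(\hat D)\hat B_0\big]\quad\text{if }|v|,|w|\le k,$$
and $F_{v,w}:=0$ otherwise. The complex matrix $\mathcal F:=(b^{|v|+|w|}F_{v,w})$ has rank at most $r$.

Let $|v|,|w|\le k$. The polynomial $f_v^\ell g_w^\ell$ has degree at most $2\ell$, so Lemma 3.3 for the system $H-\hat H$ gives
$$\sqrt h\,\|Cf_v^\ell(D)g_w^\ell(D)B_0-F_{v,w}\|_F\le c^\ell\lambda^{2k}\gamma(H-\hat H).$$
Combining this with (9), we obtain
$$\sqrt h\,\|c_{vw}-F_{v,w}\|_F\le c^\ell\lambda^{2k}\big(\gamma(H-\hat H)+\Theta\rho^\ell\big).$$
There are at most $(q+1)^{2k+2}$ such pairs, and their weights are at most $b^{2k}$. The remaining blocks of $\sqrt h\,\mathcal H$ have total Frobenius norm at most
$$2\Theta\sum_{|v|>k}(b\rho)^{|v|}\sum_w(b\rho)^{|w|}\le c^k\Theta\rho^k.$$
By the Eckart–Young theorem, $\tau_r\le\|\mathcal H-\mathcal F\|_F$. Taking the infimum over $\hat H$ proves (8). ∎

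### 3.3 Near-optimality

For $S=K_h$ we can take $\lambda=1$. This leads to the first main result, which does not require square integrable noise.

**Theorem 3.5.** *Let $\ell\ge1$, $h=T/(2\ell+1)$ and $S=K_h$. If $\rho\le\rho_0$, then the model (6) satisfies*
$$\gamma_r\le\gamma(H-\tilde H)\le\mathcal B_h(H-\tilde H)\le c^\ell(\gamma_r+\Theta\rho^\ell),\tag{10}$$
*where $c$ depends only on $m$ and $q$.*

*Moreover, there are $\epsilon_0,c'>0$, depending only on $M,T,\Lambda,m$, with the following property. Let $H$ be $\Lambda$-bounded, $0<\gamma_r\le\epsilon_0$, $L:=\log(1/\gamma_r)$ and $\ell=\lceil3L/\log L\rceil$. Then $\rho\le\rho_0$ and*
$$\gamma(H-\tilde H)\le\mathcal B_h(H-\tilde H)\le\gamma_r\exp\Big(\frac{c'L}{\log L}\Big).\tag{11}$$

*Proof.* Inequality (10) follows from (4), Lemma 3.2 and (8) with $k=\ell$ and $\lambda=1$, because $T/h=2\ell+1$.

Let $H$ be $\Lambda$-bounded. Since $K_h\le K_1$ for $h\le1$, we have $\rho\le c_1\ell^{-1/2}$ and $\Theta\le c_1$ for large $\ell$, where $c_1$ depends only on $M,T,\Lambda,m$. For large $L$, the stated choice of $\ell$ gives $\rho\le\rho_0$ and $\ell^{-\ell/2}\le e^{-L}=\gamma_r$. Now (10) implies (11). ∎

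**Remark 2.** The bound $\mathcal B_h$ is computable, so $\ell$ can be selected by comparing its values, without knowing $\gamma_r$. The estimates also hold for every ROM whose $\|\cdot\|_{h,K_h}$-error does not exceed that of $\tilde H$, and in particular for a global minimizer. The optimality conditions and the modified bilinear IRKA of [12] apply to this norm once $(A,K)$ is replaced by $(A-h^{-1}I,K_h)$. The shift is then undone in the reduced drift matrix. We do not claim that this iteration finds a global minimizer.

## 4 Tightness of the covariance based bound

In this section, $M$ is square integrable with covariance $K$ and index $\beta$.

### 4.1 Converse estimates

**Theorem 4.1.** *For every $\eta>0$ there is $c>0$, depending only on $M,T,\Lambda,m,\eta$, such that the following holds for all $\Lambda$-bounded systems $H$.*

*(a) Every $\Lambda$-bounded ROM satisfies*
$$c\,\|H-\hat H\|_T^{2/\beta+\eta}\le\gamma(H-\hat H)\le\|H-\hat H\|_T.$$

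*(b) For every $r$,*
$$c\,\mathcal E_r^{4/\beta-1+\eta}\le\gamma_r\le\mathcal E_r.$$

*Proof.* The upper bounds are (2). For the lower bounds, we use Proposition 3.4 with
$$S=K,\qquad\ell=3k,\qquad\lambda^2=\|K\|/\lambda_{\min}(K_h).$$
Put $\theta:=2/\beta-1+\eta/3$. By Lemma 2.3 and (5), there are $k_0$ and $c_1$ such that, for all $k\ge k_0$,
$$\rho\le c_1k^{-1/2}\le\rho_0,\qquad\lambda^2\le c_1k,\qquad\lambda^2\le c_1k^\theta.$$
In particular, $\lambda^{2k}\rho^{3k}\le c_1^{4k}k^{-k/2}$. We also have $\|\cdot\|_T\le e^{6k+1}\|\cdot\|_{h,K}$.

For (a), we apply (7) to the $2\Lambda$-bounded system $H-\hat H$. For (b), we combine (8) with Lemma 3.2. This gives
$$\|H-\hat H\|_T\le c_2^k\big(k^{\theta k/2}\gamma(H-\hat H)+k^{-k/2}\big),\qquad\mathcal E_r\le c_2^k\big(k^{\theta k}\gamma_r+k^{-k/2}\big).$$

Let $\varepsilon$ denote the left side of either inequality. We may assume $\varepsilon>0$. Choose the smallest $k\ge k_0$ with $c_2^kk^{-k/2}\le\varepsilon/2$. As $\varepsilon\to0$, we have $\varepsilon=k^{-k/2+o(k)}$, and hence
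$$\gamma(H-\hat H)\ge\varepsilon^{1+\theta+o(1)}\qquad\text{and}\qquad\gamma_r\ge\varepsilon^{1+2\theta+o(1)},$$
respectively. This proves both claims for small $\varepsilon$. For the remaining values, $k$ is bounded, and $\varepsilon$ is bounded above by $\Lambda$-boundedness. These values are covered by decreasing $c$. ∎

The two exponents differ because (8) pays the factor $\lambda^k$ both for the rows and for the columns of the Hankel matrix. The next examples show that this cannot be avoided.

### 4.2 Sharpness of the exponents

**Theorem 4.2.** *(a) There is a sequence of $1$-bounded, mean square asymptotically stable systems with $m=p=1$ such that $\|H\|_T\to0$ and $\gamma(H)=\|H\|_T^{2/\beta+o(1)}$.*

*(b) Let $\beta<2$. There is a sequence of $2$-bounded, mean square asymptotically stable systems with $m=p=2$, and of orders $r$, such that $\mathcal E_r\to0$ and*
$$\gamma_r=\mathcal E_r^{4/\beta-1+o(1)}.$$
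*For these systems, every ROM of order at most $r$ that minimizes $\|H-\hat H\|_T$ or $\|H-\hat H\|_{\mathcal L^2}$ up to a factor $2$ satisfies $\gamma(H-\hat H)\ge c_T\,\mathcal E_r$. The constant $c_T>0$ depends only on $T$.*

For $\beta=2$, the exponent in Theorem 4.1(b) equals $1$ and is sharp because $\gamma_r\le\mathcal E_r$.

*Proof.* Let $h\downarrow0$ along a sequence attaining the limit superior in (5), and put $k=\lceil1/h\rceil$. Let $\xi$ be a unit eigenvector of $K_h$ for the eigenvalue
$$\kappa_h:=\lambda_{\min}(K_h)=k^{1-2/\beta+o(1)}.$$
The number $\kappa:=\xi^TK\xi$ stays bounded and bounded away from zero.

Define $I_0=1$ and $I_j(t)=\int_0^tI_{j-1}(s-)\,d(\xi^TM)(s)$. By the Itô isometry, the $I_j(t)$ are orthogonal and $\mathbb E[I_j(t)^2]=(\kappa t)^j/j!$. For Wiener noise with covariance $K_h$, the same holds with $\kappa_h$ in place of $\kappa$. We abbreviate
$$\epsilon_k:=\big((\kappa_hT)^k/k!\big)^{1/2}=k^{-k/\beta+o(k)}.$$

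On $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$, let $Ze_j=e_{j+1}$ for $j<k$ and $Ze_k=0$. Set $A=-I$, $N_i=\xi_iZ$ and $B=e_0$. Then $\Phi(t)=e^{-t}\sum_{j\le k}Z^jI_j(t)$, so this system is mean square asymptotically stable.

*Part (a).* Take $C=e_k^T$, so that $H(t)=e^{-t}I_k(t)$. Then $\|H\|_T=k^{-k/2+o(k)}$, while (4) gives
$$\gamma(H)\le e^{2qTk}\sqrt T\,\epsilon_k=k^{-k/\beta+o(k)}.$$
The reverse inequality follows from Theorem 4.1(a) with $\hat H=0$.

*Part (b).* Let $a=k^{-k/2}$ and $\delta=a\,e^{-k\sqrt{\log k}}$. We give the system above the output matrix $ae_0^T+e_k^T$ and add one uncoupled state with its own input and output. In this way we obtain
$$H(t)=e^{-t}\begin{bmatrix}a+I_k(t)&0\\0&\delta\end{bmatrix},\qquad n=k+2,\qquad r:=k+1.$$
Deleting the added state causes an $\mathcal L^2$-error of $\delta/\sqrt2$. Hence $\mathcal E_r\le\delta$, and all ROMs named in the statement satisfy
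$$\|H-\hat H\|_T\le2\delta.\tag{12}$$

*A ROM with small output error.* We keep the added state and replace the first block by a cycle of length $k$:
$$\hat A=-I,\quad\hat N_i=\xi_i\hat Z,\quad\hat B=e_0,\quad\hat C=ae_0^T,$$
where $\hat Ze_j=e_{j+1}$ for $j<k-1$ and $\hat Ze_{k-1}=a^{-1}e_0$. Its impulse response is $e^{-t}\sum_{j\ge0}a^{1-j}I_{jk}(t)$. The terms $j=0,1$ reproduce the first block of $H$.

Since $\beta<2$, we have $\epsilon_k/a\to0$. Using $(jk)!\ge(k!)^j$ and (4), we obtain
$$\gamma_r\le e^{2qTk}\sqrt T\,a\sum_{j\ge2}(\epsilon_k/a)^j=k^{-(2/\beta-1/2)k+o(k)}=\delta^{4/\beta-1+o(1)}.\tag{13}$$

*ROMs satisfying (12) have large output error.* Let $t_0=T/3$, $s_j^2=(\kappa t_0)^j/j!$ and $\psi_j=I_j(t_0)/s_j$ for $0\le j\le k$. We add an index $*$ with $\psi_*=1$, and set $\pi(j)=1$ for $0\le j\le k$ and $\pi(*)=2$. Let $\psi_j'$ and $\psi_j''$ be the copies of $\psi_j$ built from the noise increments on $[t_0,2t_0]$ and $[2t_0,T]$. Define
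$$\Gamma_{ij}:=\mathbb E\big[y_{\pi(i)}(T)\,\psi_i''\psi_j'\big],$$
where input number $\pi(j)$ equals $1_{[0,t_0]}$ and the other input vanishes. Define $\hat\Gamma$ in the same way for a ROM satisfying (12).

By independence of increments, $\hat\Gamma_{ij}$ is the product of row $\pi(i)$ of $\hat C\,\mathbb E[\hat\Phi(t_0)\psi_i]$ with the vector $\mathbb E[\hat\Phi(t_0)\psi_j]\,\mathbb E[\hat x(t_0)]$. The latter depends only on $j$. Thus the $(k+2)\times(k+2)$ matrix $\hat\Gamma$ has rank at most $k+1$. Variation of constants and the Cauchy–Schwarz inequality give
$$|\Gamma_{ij}-\hat\Gamma_{ij}|\le\sqrt{t_0}\,\|H-\hat H\|_T\le2\sqrt{t_0}\,\delta.$$

The matrix $\Gamma$ is block diagonal. With $g_0=e^{-2t_0}(1-e^{-t_0})$, its entries are
$$\Gamma_{**}=g_0\delta,\qquad\Gamma_{ij}=g_0s_is_j\big(a1_{\{i=j=0\}}+1_{\{i+j=k\}}\big)\quad(0\le i,j\le k).$$
The large block is antidiagonal apart from the entry $g_0a$, and $s_is_{k-i}\ge(\kappa t_0)^{k/2}a$. Its inverse therefore has norm at most $c^k/a$ for some constant $c$.

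For every fixed $c$, we have $c^k\delta/a\to0$. Hence, for large $k$, the corresponding block of $\hat\Gamma$ is invertible, with inverse of norm at most $2c^k/a$. As $\hat\Gamma$ is singular, its Schur complement vanishes. After enlarging $c$, this gives $|\hat\Gamma_{**}|\le c^k\delta^2/a=o(\delta)$. Since $\psi_*=1$, it follows that
$$\sqrt{t_0}\,\gamma(H-\hat H)\ge|\Gamma_{**}-\hat\Gamma_{**}|\ge g_0\delta/2.$$
This proves the last claim with $c_T=g_0/(2\sqrt{t_0})$. By (2), it also gives $c_T\delta\le\mathcal E_r\le\delta$. Now (13) and Theorem 4.1(b) yield the asserted size of $\gamma_r$. ∎

**Remark 3.** The cyclic ROM has large coefficients and is not mean square stable. The $\mathcal L^2$-optimal models in part (b) also lose against bounded stable ROMs. Deleting the term $I_k$ gives such a ROM, and its output error is $\mathcal E_r^{2/\beta+o(1)}$ by part (a). By Theorem 4.1(a), uniformly bounded ROMs cannot achieve a larger exponent.

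**Remark 4.** Some restriction on the coefficients is needed in Theorem 4.1, even for a scalar standard Wiener process $W$. On $\mathbb R^2$, take $A=\operatorname{diag}(-\lambda,-1)$, $N_1=e_2e_1^T$, $B=\sqrt\lambda\,e_1$ and $C=e_2^T$. Young's inequality and the Itô isometry give $\gamma(H)\le\lambda^{-1/2}$. However, $\|H\|_T^2\to(1-e^{-2T})/4$ as $\lambda\to\infty$.

**Remark 5.** The last inequality in (11) is sharp up to the value of $c'$. For the same noise, take $r=0$, $N_1=Z$, $A=Z^2/2$, $B=e_0$ and $C=e_k^T$, so that $H=W^k/k!$. Independence of increments and Stirling's formula give
$$\gamma(H)\le\Big(\int_0^T(\mathbb E|H(t)|)^2dt\Big)^{1/2}\le c\,2^{-k/2}\|H\|_T.$$
Here $K_h=K$, so $\mathcal B_h(H)\ge\|H\|_T$ for all $h$. Moreover, $\log(1/\gamma(H))\sim\frac12k\log k$ by Theorem 4.1(a).

## 5 Conclusions

On a fixed time interval and for bounded coefficients, the index $\beta$ determines how well the covariance describes the mean output error of model order reduction. The sharp exponent is $2/\beta$ for bounded pairs of systems and $4/\beta-1$ for the optimal errors over all ROMs. With the effective covariance, this power loss is replaced by the factor in (11), and noise with infinite variance is covered as well.

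The gain is asymptotic, and no constants have been optimized, so $\mathcal B_h$ need not improve on (2) at moderate accuracy. The bounds of Section 2 hold for all systems. The converse and near-optimality results are not uniform over spatial discretizations with $\|A\|\to\infty$, and they do not cover $T=\infty$.

## Appendix A: Proof of Lemma 2.3

By Assumption 1, $F_h(S)$ is finite and positive definite for $S>0$. If $S\le cS'$ with $c\ge1$, then
$$\max\{1,\|(hS)^{-1/2}z\|\}\ge c^{-1/2}\max\{1,\|(hS')^{-1/2}z\|\},$$
and therefore $F_h(S)\le\sqrt c\,F_h(S')$. Thus $F_h$ is monotone. It is also a contraction with constant $1/2$ in Thompson's metric $\inf\{\log c:c^{-1}S'\le S\le cS'\}$, which is complete on the positive definite matrices. Banach's fixed point theorem gives existence, uniqueness and convergence.

Let $h\le1$. Since $F_h(S)=F_1(hS)$, we have
$$F_h(K_1)\le K_1,\qquad F_h(hK_1)=F_1(h^2K_1)\ge hK_1.$$
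Hence $F_h$ preserves the closed set $\{S:hK_1\le S\le K_1\}$, which must contain $K_h$. Finally, $F_h(S)\le K$ for all $S$ if $K$ exists. ∎

## Appendix B: Proof of Lemma 3.3

We use the standard fact that $\mathbb E\sup_{s\le t}\|\Phi(s)\|<\infty$ for integrable $M$, and likewise for the state under a bounded control. To see this, split $M$ into a square integrable martingale and a compensated compound Poisson process. After stopping, Lenglart's inequality bounds the expected supremum by a constant plus $c(t+\sqrt t)$ times itself. This settles small $t$, and independence of increments extends the bound to all $t$.

Write the normalized process in (3) as
$$X(t)=W(t)+\int_0^t\!\!\int z\,\tilde J(ds,dz),$$
where $W$ has covariance $\Sigma_X$ and $\tilde J$ is the compensated jump measure. With $\chi(z):=z/\max\{1,\|z\|\}$, define
$$\bar X(t):=W(t)+\int_0^t\!\!\int\chi(z)\,\tilde J(ds,dz).$$
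By (3), the covariance of $\bar X(1)$ is at most $I$. For $\theta\in\mathbb R^q$, write $\mathbb Ee^{\mathrm i\theta^T\bar X(t)}=e^{-t\Psi(\theta)}$. Then $\operatorname{Re}\Psi(\theta)\le\|\theta\|^2/2$.

The martingale $\Xi_\theta(t):=\exp(\mathrm i\theta^T\bar X(t)+t\Psi(\theta))$ therefore satisfies $|\Xi_\theta(t)|\le2$ for $t\le1$ and $\|\theta\|\le1$. Its differential is
$$d\Xi_\theta(t)=\Xi_\theta(t-)\Big(\mathrm i\theta^TdW(t)+\int(e^{\mathrm i\theta^T\chi(z)}-1)\,\tilde J(dt,dz)\Big).$$
Thus the covariation $[X,\Xi_\theta]$ has compensator $\zeta(\theta)\int_0^\cdot\Xi_\theta(s)\,ds$, where
$$\zeta(\theta):=\mathrm i\Sigma_X\theta+\int z\,(e^{\mathrm i\theta^T\chi(z)}-1)\,\nu_X(dz).$$
Using (3) twice, we obtain
$$\|\zeta(\theta)-\mathrm i\theta\|\le\frac12\int\|z\|\,(\theta^T\chi(z))^2\,\nu_X(dz)\le\frac{\|\theta\|^2}2.$$
We choose $\theta_0=0$, $\theta_j=q^{-1/2}e_j$ for $j\ge1$, and $\zeta_j:=\zeta(\theta_j)$.

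By the Itô product rule,
$$\Phi(ht)\Xi_{\theta_j}(t)-G_j\int_0^t\Phi(hs)\Xi_{\theta_j}(s)\,ds$$
is a local martingale. Its supremum over $[0,1]$ is integrable, so it is a martingale there. It follows that
$$\mathbb E[\Phi(h)\Xi_{\theta_j}(1)]=e^{G_j}=:U_j.$$

Now take the control $u=e_i1_{[0,h]}$, for which $\|u\|_{L^2_T}=\sqrt h$ and $\mathbb E[x(h)]=hB_0e_i$. Let $v$ be a word of length $k$ with $(k+1)h\le T$. On the intervals $[h,2h],\dots,[kh,(k+1)h]$, we form copies of $\Xi_{\theta_j}(1)$ from the noise increments, with $j=v_k,\dots,v_1$ in this order. Their product $\Xi$ satisfies $|\Xi|\le2^k$. By the flow property and independence of increments,
$$\mathbb E[y((k+1)h)\,\Xi]=h\,CU_vB_0e_i.$$
Consequently, $\|CU_vB_0\|_F\le2^k\sqrt{m/h}\,\gamma(H)$. Expanding $D_v=(U_{v_1}-I)\cdots(U_{v_k}-I)$ and using $\sum_j\binom kj2^j=3^k$ completes the proof. ∎
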